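\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb,bm}

\newtheorem{The}{Theorem}[section]
\newtheorem{lem}[The]{Lemma}
\newtheorem{cor}[The]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[The]{Example}
\numberwithin{equation}{section}
\newcommand{\T}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\bm{A}}
\newcommand{\tA}{\widetilde{\bm{A}}}
\newcommand{\dd}{\,{\rm d}}
\DeclareMathOperator{\cond}{cond}

\begin{document}

\title[Optimality of bounds on all eigenvalues]{Optimality of two-sided bounds on all eigenvalues of preconditioned anisotropic diffusion problems solved by linear finite elements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ladeck\'y, Pultarov\'a and Zeman (Applications of Mathematics 66 (2021), 21--42) enclosed every eigenvalue of a preconditioned finite element matrix using local material data only. For anisotropic data their enclosures do not shrink under refinement. We determine how far they can be improved for the Dirichlet diffusion problem with linear simplicial elements in two and three dimensions.

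On unrestricted meshes they are optimal. For the tensor ${\rm diag}\,(2,1)$ on a square, preconditioned by the Laplacian, every finite list of numbers from $(1,2)$ is the exact spectrum on some mesh. For continuous data, every limit distribution of eigenvalues compatible with the local data occurs. For constant data and meshes with at most $M$ elements of aspect ratio at most $\rho$, we improve the bound on the $k$th eigenvalue. In the plane the gain has order $(k/(\rho M))^2$. It is optimal up to a dimensional factor when $\rho$ and $M/(k+\log\rho)$ are large. Shape regularity still permits extreme clustering: there are arbitrarily large graded meshes of the square, with all angles above $18^\circ$, on which the stiffness matrix of ${\rm diag}\,(2,1)$ is exactly $3/2$ times that of the Laplacian.
\end{abstract}

\maketitle

\section{Introduction}

In 2009, Nielsen, Tveito and Hackbusch~\cite{NTH} found the values of a continuous scalar diffusion coefficient in the spectrum of the Laplacian-preconditioned operator. In 2019, Gergelits, Mardal, Nielsen and Strako\v s~\cite{GMNS} matched the eigenvalues of the finite element (FE) matrices with the local ranges of the coefficient. Ladeck\'y, Pultarov\'a and Zeman~\cite{LPZ} then admitted tensor data $\bA$ and $\tA$ in the operator and in the preconditioner. They bounded each ordered eigenvalue by sorting the local extreme eigenvalues of $\tA^{-1}\bA$; see also~\cite{PL}.

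For continuous scalar data these bounds close as the mesh is refined. For tensor data they need not. The example given in~\cite{LPZ} is
\begin{equation}\label{model}
\bA={\rm diag}\,(2,1),\qquad \tA=\bm I,
\end{equation}
where every lower bound is $1$ and every upper bound is $2$. It is observed there that the position of the true eigenvalues depends on the mesh.

Later work explains the interval $[1,2]$. It is the spectrum of the underlying operator~\cite{GNS20,NS}, with a corrected proof in~\cite{BNS}, and each of its points is approximated by matrix eigenvalues~\cite{GNS22}. For structured sequences of meshes, the limit distribution of eigenvalues is described by a symbol~\cite{GS}. For example, separation of variables shows that strongly stretched grids push most eigenvalues towards one end. For general meshes, the extreme eigenvalues of the stiffness matrix itself are estimated in~\cite{KHX}. We know of no result that says which spectra of the preconditioned matrix can occur on general meshes, or how much the bounds of~\cite{LPZ} can gain from shape regularity.

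We address both questions for linear simplicial elements and Dirichlet boundary conditions. To describe the results, let the data be constant, $\tA=\bm I$, and let $\mu_1\le\dots\le\mu_d$ be the eigenvalues of $\bA$, with $\mu_1<\mu_d$.

\begin{enumerate}
\item[(i)] On unrestricted meshes there is no gain. After a preliminary refinement, any finite list of numbers from $(\mu_1,\mu_d)$ can be appended to the spectrum exactly (Theorem~\ref{thmA}).

\item[(ii)] On shape-regular graded meshes, all but a bounded number of eigenvalues can be placed at finitely many prescribed points of $(\mu_1,\mu_d)$, with arbitrary multiplicities (Theorem~\ref{thmB}). This leads to a complete description of the limit distributions for continuous data (Corollary~\ref{corB}).

\item[(iii)] Shape regularity does keep the eigenvalues away from the endpoints. Over all meshes with at most $M$ elements of aspect ratio at most $\rho$, the infimum of $\lambda_k-\mu_1$ equals
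\begin{equation*}
\frac{1}{\rho^2}\max\Big\{(\mu_d-\mu_1)\frac{k^2}{M^2},\ \sqrt{(\mu_d-\mu_1)(\mu_{d-1}-\mu_1)}\,\frac kM\Big\}
\end{equation*}
up to factors depending only on $d$. The lower estimate always holds (Theorem~\ref{thmC}). The upper one holds when $\rho$ and $M/(k+\log\rho)$ exceed a constant depending on the domain (Theorem~\ref{thmD}).
\end{enumerate}

The convergence of the conjugate gradient (CG) method is governed by the whole spectrum and by the initial residual~\cite{LS}, which is the reason for seeking bounds on all eigenvalues. By (i) and (ii), anisotropic data do not determine even the limit distribution of eigenvalues, and this remains so for shape-regular meshes.

Sections~2 and~3 fix the problem and its discretization and recall the known bounds. Section~4 proves (i)--(iii) in this order, gives examples, and discusses the assumptions. Section~5 concludes the paper.

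\section{Diffusion problem}

Let $\Omega\subset\R^d$, $d\in\{2,3\}$, be a bounded polygonal or polyhedral domain. The data $\bA,\tA\in L^\infty(\Omega;\R^{d\times d})$ are symmetric and uniformly positive definite. They define the forms
\begin{equation*}
(u,v)_A=\int_\Omega\nabla v\cdot\bA\nabla u\dd\bm x,\qquad
(u,v)_{\widetilde A}=\int_\Omega\nabla v\cdot\tA\nabla u\dd\bm x .
\end{equation*}
Given $f\in L^2(\Omega)$, we seek $u\in H_0^1(\Omega)$ with $(u,v)_A=\int_\Omega fv\dd\bm x$ for all $v\in H^1_0(\Omega)$. The second form is used for preconditioning.

The eigenvalues of $\tA^{-1}(\bm x)\bA(\bm x)$ are denoted by $\mu_1(\bm x)\le\dots\le\mu_d(\bm x)$, and $\cond$ is the spectral condition number. Unless stated otherwise, $C$ is a constant that depends only on $d$ and may change from line to line.

\section{Discretization and preconditioning}

A \emph{mesh} $\T$ is a conforming triangulation of $\overline\Omega$ into $N_e$ simplices. Its interior nodes are $\bm x_1,\dots,\bm x_N$. The associated piecewise linear hat functions $\varphi_j$ have supports $\mathcal P_j$ and span the space $V(\T)$. We set
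$\mathsf A_{ij}=(\varphi_j,\varphi_i)_A$ and $\widetilde{\mathsf A}_{ij}=(\varphi_j,\varphi_i)_{\widetilde A}$.
The eigenvalues $\lambda_1\le\dots\le\lambda_N$ of $\widetilde{\mathsf A}^{-1}\mathsf A$ form the multiset $\sigma(\T)$, which is empty if $N=0$.

Each simplex $T$ is the image of a regular simplex under an affine map with linear part $\bm F_T$. Its \emph{aspect ratio} is $\rho(T)=\cond\bm F_T$. This is equivalent to the ratio of diameter to inradius, and $\rho(\bm FT)\le\rho(T)\cond\bm F$ for every invertible $\bm F$. We put $\rho(\T)=\max_{T\in\T}\rho(T)$. A family of meshes is \emph{shape-regular} if $\rho(\T)$ is bounded on it.

Let $\lambda_j^{\rm L}$ be the essential infimum of $\mu_1$ on $\mathcal P_j$, and $\lambda_j^{\rm U}$ the essential supremum of $\mu_d$. Denote the non-decreasing rearrangements of these sequences by $\lambda_{(k)}^{\rm L}$ and $\lambda_{(k)}^{\rm U}$. The bounds of~\cite{LPZ} are
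\begin{equation}\label{LPZ}
\lambda_{(k)}^{\rm L}\le\lambda_k\le\lambda_{(k)}^{\rm U},\qquad k=1,\dots,N.
\end{equation}
As noted in~\cite{LPZ}, the argument of~\cite{GMNS} also gives a permutation $p$ with
\begin{equation}\label{pair}
\lambda_k\in[\lambda_{p(k)}^{\rm L},\lambda_{p(k)}^{\rm U}],\qquad k=1,\dots,N.
\end{equation}
We recall why. Suppose that $m$ of the intervals $[\lambda_j^{\rm L},\lambda_j^{\rm U}]$ lie in $[c-\tau,c+\tau]$. Then
$|(u,v)_A-c(u,v)_{\widetilde A}|\le\tau\|u\|_{\widetilde A}\|v\|_{\widetilde A}$
for $u$ in the span of the corresponding $\varphi_j$ and all $v\in V(\T)$. Hence $[c-\tau,c+\tau]$ contains at least $m$ eigenvalues. Applying this to the components of any union of the intervals verifies the condition of Hall's marriage theorem.

\section{Optimality of bounds on eigenvalues of preconditioned problems}

We first allow all meshes and then restrict the aspect ratio. Our general constructions refine a given mesh inside some of its elements, without splitting their facets. The FE space therefore grows, and the energy norm of the discretization error does not increase.

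\subsection{Unrestricted meshes}

We begin with two elementary lemmas. The first is a standard extension property of triangulations.

\begin{lem}\label{ring}
Let $P$ and $P'$ be convex $d$-dimensional polytopes, with $P'$ in the interior of $P$. Any triangulations of $\partial P$ and $\partial P'$ extend, without being subdivided, to a triangulation of the closure of $P\setminus P'$.
\end{lem}

\begin{proof}
The lower faces of the convex hull of $(P'\times\{0\})\cup(P\times\{1\})$ project to a subdivision of $P$ into convex cells. One cell is $P'$, and the cells in $\partial P$ are the faces of $P$. Discard the cell $P'$. The cells in $\partial P\cup\partial P'$ are already triangulated. Treat the others in order of increasing dimension, joining the centroid of each cell to its triangulated boundary.
\end{proof}

The second lemma uses the familiar orthogonality of bubble functions to linear functions.

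\begin{lem}\label{stack}
Let the data be constant on $T\in\T$, and let $\bm g_0,\dots,\bm g_d$ be the gradients of the barycentric coordinates of $T$. Split $T$ into $d+1$ simplices at the point with barycentric coordinates $b_0,\dots,b_d>0$. The new spectrum consists of $\sigma(\T)$ and the number
\begin{equation}\label{newev}
\frac{\sum_{i=0}^d b_i^{-1}\,\bm g_i\cdot\bA\bm g_i}{\sum_{i=0}^d b_i^{-1}\,\bm g_i\cdot\tA\bm g_i}.
\end{equation}
\end{lem}

\begin{proof}
The new space is $V(\T)\oplus{\rm span}\,\{\psi\}$, where $\psi$ is the new hat function. Every $v\in V(\T)$ has a constant gradient on $T$, and $\int_T\nabla\psi\dd\bm x=\bm 0$. The sum is therefore orthogonal for both forms, and the new eigenvalue is $(\psi,\psi)_A/(\psi,\psi)_{\widetilde A}$. The subsimplex that omits the $i$th vertex of $T$ has volume $b_i|T|$, and $\nabla\psi=\bm g_i/b_i$ on it. This gives~\eqref{newev}.
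\end{proof}

\begin{The}\label{thmA}
Let the data be constant on an element $T$ of a mesh $\T_0$, with $\mu_1<\mu_d$ on $T$. There is a refinement $\T_1$ of $\T_0$ with the following property. For every $n$ and all $t_1,\dots,t_n\in(\mu_1,\mu_d)$, some refinement $\T$ of $\T_1$ satisfies
\begin{equation*}
\sigma(\T)=\sigma(\T_1)\uplus\{t_1,\dots,t_n\}
\end{equation*}
as multisets. If $T$ has two facets whose normals are eigenvectors of $\tA^{-1}\bA$ for $\mu_1$ and $\mu_d$, one can take $\T_1=\T_0$.
\end{The}

\begin{proof}
If $T$ has no such facets, place inside it a small simplex that has them, triangulate the remainder by Lemma~\ref{ring}, and call the small simplex $T$. With a suitable numbering of its vertices,
\begin{equation}\label{straddle}
\bm g_1\cdot(\bA-t_j\tA)\bm g_1<0<\bm g_2\cdot(\bA-t_j\tA)\bm g_2,\qquad j=1,\dots,n.
\end{equation}
We show that an element satisfying~\eqref{straddle} can be split so that the new eigenvalue is $t_1$ and one of the new elements again satisfies~\eqref{straddle}. Repeating this step for $t_2,\dots,t_n$ proves the theorem.

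Let $\beta_i=\bm g_i\cdot(\bA-t_1\tA)\bm g_i$ and $R>0$. Since $\beta_1<0<\beta_2$, there are weights $w_0=1$ and $w_1,\dots,w_d\ge R$ with $\sum_iw_i\beta_i=0$. Choose $b_i=w_i^{-1}/\sum_lw_l^{-1}$. Then~\eqref{newev} equals $t_1$. As $R\to\infty$, the inserted point tends to the vertex numbered $0$, and the subsimplex that omits this vertex tends to $T$. For large $R$ it inherits the finitely many strict inequalities~\eqref{straddle}.
\end{proof}

\begin{ex}\label{exA}
Take the data~\eqref{model} on $\Omega=(-1,1)^2$. Cutting $\Omega$ along one diagonal gives a mesh with empty spectrum, and both triangles have legs parallel to the axes. By Theorem~\ref{thmA}, every list of $N$ numbers from $(1,2)$ is the spectrum of a mesh with $N$ interior nodes. No other list occurs, because an eigenfunction for $1$ or $2$ would have a vanishing partial derivative and hence be zero.

Every load vector comes from some $f\in L^2(\Omega)$. Thus, in exact arithmetic, this one pair of operators reproduces every CG convergence curve of every symmetric system with spectrum in $(1,2)$.
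\end{ex}

\subsection{Prescribed eigenvalues on shape-regular meshes}

The meshes of Theorem~\ref{thmA} contain very flat elements. To avoid them we use a different mechanism.

Let $O=\{\bm y\in\R^d:\sum_i|y_i|\le1\}$, and let $\mathcal O_1$ be its partition into $2^d$ simplices by the coordinate hyperplanes. Visit the $2d$ half-axes in a fixed cyclic order. At each step, bisect the edge that leaves the origin along the current half-axis, together with all elements containing this edge. After $n-1$ steps we have a triangulation $\mathcal O_n$ with $n$ interior nodes.

The facets of $O$ are never split. All vertices lie on the coordinate axes, and each element lies in a closed orthant. After $2d$ steps the elements at the origin form $\frac12\mathcal O_1$, so $\frac12\mathcal O_n$ is a part of $\mathcal O_{n+2d}$. Only finitely many shapes occur, and therefore $\rho(\mathcal O_n)\le C$.

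\begin{lem}\label{axis}
Let $\bm B$ be a constant symmetric matrix with zero diagonal. Let $u$ and $v$ be continuous and piecewise linear on $\mathcal O_n$, with $u=0$ on $\partial O$. Then
\begin{equation*}
\int_O\nabla v\cdot\bm B\nabla u\dd\bm y=0 .
\end{equation*}
\end{lem}

\begin{proof}
Extend $u$ and $v$ to $2\mathcal O_{n+2d}$ by zero values at the additional vertices. This extends $u$ by zero, so we may assume that $v$ also vanishes on the boundary. By polarization it is enough to prove $\int_O\partial_iu\,\partial_ju\dd\bm y=0$ for $i\ne j$.

\emph{The case $d=2$.} We allow any triangulation of $O$ whose vertices lie on the axes and whose triangles lie in closed quadrants. For an edge $e=[\bm p,\bm p']$ on a half-axis, with $|\bm p|<|\bm p'|$, put
\begin{equation*}
w(e)=(|\bm p'|^2-|\bm p|^2)\,(\partial_eu)^2,
\end{equation*}
where $\partial_eu$ is the derivative along $e$. Let $W_i^\pm$ be the sum of $w(e)$ over the positive or negative half of the $i$th axis.

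Every triangle $T$ in the first quadrant has such an edge $e$, and its third vertex $\bm q$ lies on the other half-axis. We claim that
\begin{equation}\label{tele}
4\int_T\partial_1u\,\partial_2u\dd\bm y=w(e)+(u(\bm p)-u(\bm q))^2-(u(\bm p')-u(\bm q))^2 .
\end{equation}
By symmetry, let $\bm p=(a,0)$, $\bm p'=(b,0)$, $\bm q=(0,c)$, and write $\nabla u=(\alpha,\beta)$. The right-hand side is
\begin{equation*}
(b^2-a^2)\alpha^2+(\alpha a-\beta c)^2-(\alpha b-\beta c)^2=2\alpha\beta(b-a)c=4\alpha\beta|T|,
\end{equation*}
as claimed.

Sum~\eqref{tele} over the first quadrant. An interior edge crossing the quadrant is the outer edge $[\bm p',\bm q]$ of one triangle and the inner edge $[\bm p,\bm q]$ of the next, so its two terms cancel. The edge in $\partial O$ contributes zero. In the triangle at the origin we have $\bm p=\bm 0$, and the middle term is $w([\bm 0,\bm q])$. The sum is therefore $W_1^++W_2^+$.

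A reflection in one axis changes the sign of the integral. Adding the four quadrants gives
\begin{equation*}
(W_1^++W_2^+)-(W_1^-+W_2^+)+(W_1^-+W_2^-)-(W_1^++W_2^-)=0 .
\end{equation*}

\emph{The case $d=3$.} Let $(i,j)=(1,2)$; the other pairs are treated in the same way. Cut $O$ by a plane $y_3=c$ that contains no vertex. An edge meeting this plane has one endpoint on the third axis and the other on some axis. It thus lies in $\{y_1=0\}$ or in $\{y_2=0\}$.

The sections of the elements are therefore triangles and convex quadrilaterals, each in a closed quadrant, with vertices on the two axes of the plane. Split the quadrilaterals by diagonals. After scaling, the planar case shows that $\partial_1u\,\partial_2u$ has zero integral over the section. Integration over $c$ completes the proof.
\end{proof}

In the plane, Lemma~\ref{axis} is an indefinite counterpart of a classical fact: the Laplacian stiffness entry of an edge vanishes when the two adjacent triangles have the same circumcircle; cf.~\cite{Rippa}. Here the circle is replaced by the conic $y_1y_2=0$, on which shape-regular meshes with any number of interior nodes can be built.

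The next lemma fits a linear image of such a mesh into any element.

\begin{lem}\label{embed}
Let $P$ be a convex polytope with the origin in its interior, and let $\mathcal B$ be a triangulation of $\partial P$. Let $T$ be a simplex, let $\det\bm F>0$, and put $\kappa=\max\{\rho(T),\cond\bm F\}$. There are a map $\Phi(\bm y)=\bm z+s\bm F\bm y$, $s>0$, taking $P$ into the interior of $T$, and a triangulation of the closure of $T\setminus\Phi(P)$ such that
\begin{enumerate}
\item[(a)] the facets of $T$ are not split, and the inner boundary carries $\Phi(\mathcal B)$;
\item[(b)] there are at most $C\log(2\kappa)$ elements, each of aspect ratio at most $C\kappa$.
\end{enumerate}
The constant $C$ depends only on $P$ and $\mathcal B$.
\end{lem}

\begin{proof}
Fix a regular simplex $\widehat T$ containing $P$ in its interior. By Lemma~\ref{ring}, fix triangulations $\mathcal R_0$ of the region between $\partial\widehat T$ and $\mathcal B$, and $\mathcal R$ of the region between $\mathcal B$ and $\frac12\mathcal B$. The facets of $\widehat T$ are left unsplit.

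There is $\varepsilon>0$ with the following property. If $\|\bm G-\bm I\|\le\varepsilon$, applying $\bm G$ to the vertices of $\frac12\mathcal B$ turns $\mathcal R$ into a triangulation $\mathcal R(\bm G)$ of the region between $\mathcal B$ and $\frac12\bm G\mathcal B$, of aspect ratio at most $2\rho(\mathcal R)$. Indeed, the corresponding piecewise affine map, extended by $\bm G$ to $\frac12P$, fixes $\partial P$ and has gradient close to $\bm I$. It is thus a homeomorphism of $P$.

Write $T=\bm z+\bm F_0\widehat T$ with $\det\bm F_0>0$. We construct matrices $\bm F_1,\dots,\bm F_L$, the last being a positive multiple of $\bm F$, with
\begin{equation*}
\cond\bm F_j\le\kappa,\qquad\|\bm F_j^{-1}\bm F_{j+1}-\bm I\|\le\varepsilon,\qquad L\le C\log(2\kappa).
\end{equation*}
Up to positive factors, the polar decompositions are $\bm F_0=\bm U_0\bm D_0$ and $\bm F=\bm U\bm D$. Here $\bm U_0,\bm U$ are rotations, and $\bm D_0,\bm D$ are symmetric with spectra in $[1,\kappa]$. Follow $\bm U_0\bm D_0^{\,a}$ from $a=1$ to $a=0$, rotate $\bm U_0$ into $\bm U$, and follow $\bm U\bm D^a$ from $a=0$ to $a=1$. The rotation takes a bounded number of steps. On the other two paths, steps in $a$ of order $1/\log(2\kappa)$ suffice.

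The required triangulation is the union of $\bm z+\bm F_0\mathcal R_0$ and the rings
\begin{equation*}
\bm z+2^{-j}\bm F_j\,\mathcal R(\bm F_j^{-1}\bm F_{j+1}),\qquad j=0,\dots,L-1.\qedhere
\end{equation*}
\end{proof}

For $\theta\in[0,1]$ we write $t(\bm x,\theta)=(1-\theta)\mu_1(\bm x)+\theta\mu_d(\bm x)$.

\begin{The}\label{thmB}
Let $\T_0$ be a mesh with $N_0$ interior nodes, and let the data be constant on each of its distinct elements $T_1,\dots,T_K$. Let $0<\delta\le\theta_i\le1-\delta$, and let $t_i$ be the value of $t(\cdot,\theta_i)$ on $T_i$. Put $\kappa=\max\{\rho(\T_0),\delta^{-1/2}\}$. For all positive integers $n_1,\dots,n_K$ there is a refinement $\T$ of $\T_0$ such that
\begin{enumerate}
\item[(a)] $\rho(\T)\le C\kappa$;
\item[(b)] for each $i$, there are $n_i$ hat functions supported in $T_i$ that are eigenfunctions with eigenvalue $t_i$;
\item[(c)] $N\le n_1+\dots+n_K+N_0+CK\log(2\kappa)$.
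\end{enumerate}
The constant $C$ depends only on $d$ and on an upper bound for $\cond\tA$.
\end{The}

\begin{proof}
Consider one of the elements, with $\theta=\theta_i$ and $t=t_i$. We first find a matrix $\bm H$ such that
\begin{equation}\label{null}
\bm H^T(\bA-t\tA)\bm H\ \text{ has zero diagonal},\qquad\cond\bm H\le C\delta^{-1/2}.
\end{equation}
If $\mu_1=\mu_d$, take $\bm H=\bm I$. Otherwise let $\bm v_1,\dots,\bm v_d$ be $\tA$-orthonormal eigenvectors of $\tA^{-1}\bA$, and take as two columns
\begin{equation*}
\bm h_\pm=\sqrt{1-\theta}\,\bm v_1\pm\sqrt\theta\,\bm v_d .
\end{equation*}
If $d=3$ and $t\le\mu_2$, add the column
\begin{equation*}
\bm h_0=\sqrt{1-\vartheta}\,\bm v_1+\sqrt\vartheta\,\bm v_2,\qquad\vartheta=\frac{t-\mu_1}{\mu_2-\mu_1}\in[\theta,1].
\end{equation*}
The case $t>\mu_2$ is symmetric, with the roles of $\bm v_1$ and $\bm v_3$ exchanged. Each column $\bm h$ satisfies $\bm h\cdot\tA\bm h=1$ and $\bm h\cdot\bA\bm h=t$. Moreover,
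\begin{equation*}
\bm v_1=\frac{\bm h_++\bm h_-}{2\sqrt{1-\theta}},\qquad
\bm v_d=\frac{\bm h_+-\bm h_-}{2\sqrt\theta},
\end{equation*}
and, if $d=3$,
\begin{equation*}
\bm v_2=\frac1{\sqrt\vartheta}\Big(\bm h_0-\sqrt{\frac{1-\vartheta}{1-\theta}}\,\frac{\bm h_++\bm h_-}2\Big).
\end{equation*}
All coefficients are at most $\delta^{-1/2}$ in absolute value, which proves~\eqref{null}. Changing the sign of one column if necessary, we have $\det\bm H>0$.

Apply Lemma~\ref{embed} to $T_i$ with $\bm F=\bm H^{-T}$, $P=O$ and unsplit facets of $O$. Fill $\Phi(O)$ with $\Phi(\mathcal O_{n_i})$. Doing this for every $i$ gives a mesh satisfying (a) and (c).

On $\Phi(O)$ we have $\nabla_{\bm x}=s^{-1}\bm H\nabla_{\bm y}$. If $\varphi$ is the hat function of one of the $n_i$ interior nodes of $\Phi(O)$, then~\eqref{null} and Lemma~\ref{axis} give $(\varphi,v)_A=t_i(\varphi,v)_{\widetilde A}$ for every $v\in V(\T)$. This is (b).
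\end{proof}

\begin{ex}\label{exB}
The square $[-1,1]^2$ is the image of $O$ under $\bm y\mapsto(y_1-y_2,y_1+y_2)$. The image of $\mathcal O_N$ is a mesh whose nodes lie on the two diagonals and accumulate geometrically at the centre. Its triangles are similar to those with vertices
\begin{gather*}
\{(0,0),(1,0),(0,1)\},\qquad\{(0,0),(1,0),(0,2)\},\\
\{(1,0),(2,0),(0,2)\},\qquad\{(1,0),(0,1),(0,2)\}.
\end{gather*}
All angles are thus at least $\arctan\frac13>18^\circ$. By Lemma~\ref{axis}, $\|\partial_1u\|_{L^2}=\|\partial_2u\|_{L^2}$ for every $u\in V(\T)$. For the data~\eqref{model} we obtain
\begin{equation*}
\mathsf A=\tfrac32\,\widetilde{\mathsf A}\qquad\text{for every }N.
\end{equation*}
The bounds~\eqref{LPZ} are still $1$ and $2$, while preconditioned CG terminates in one step.
\end{ex}

We can now describe the limit distributions for variable data.

\begin{cor}\label{corB}
Let $\bA$ and $\tA$ be continuous on $\overline\Omega$. For every Borel probability measure $\Gamma$ on $\overline\Omega\times[0,1]$ there is a sequence of meshes, with maximal element diameter tending to zero, such that
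\begin{equation}\label{limits}
\frac1N\sum_{j=1}^N\phi(\bm x_j)\to\int\phi(\bm x)\dd\Gamma,\qquad
\frac1N\sum_{k=1}^N\psi(\lambda_k)\to\int\psi(t(\bm x,\theta))\dd\Gamma
\end{equation}
for all continuous $\phi$ and $\psi$. If $\Gamma$ is supported in $\overline\Omega\times[\delta,1-\delta]$ with $\delta>0$, the aspect ratios can be bounded by $C\delta^{-1/2}$, where $C$ depends only on $\Omega$ and $\tA$.

Conversely, suppose that the maximal element diameter tends to zero along a sequence of meshes, and that both averages converge for all $\phi$ and $\psi$. Then~\eqref{limits} holds for some $\Gamma$.
\end{cor}

\begin{proof}
The measure $\Gamma$ is a weak limit of uniform measures on finite sets $\{(\bm z_i,\theta_i)\}$ with distinct $\bm z_i$ and $0<\theta_i<1$. Under the support condition we can keep $\theta_i\in[\delta,1-\delta]$. By a diagonal argument it suffices to treat one such finite set.

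Take a fixed shape-regular sequence of meshes $\T_0$ with element diameter $h\to0$. For small $h$, choose distinct elements $T_i\ni\bm z_i$. Replace the data on $T_i$ by their values at $\bm z_i$. By uniform continuity and the Courant--Fischer theorem, this changes each eigenvalue by $o(1)$ as $h\to0$, uniformly over all refinements of $\T_0$. Apply Theorem~\ref{thmB} with all $n_i$ equal, and so large that the remaining nodes form a fraction at most $h$ of all nodes. Then~\eqref{limits} follows.

For the converse, use~\eqref{pair} and take a weakly convergent subsequence of the uniform measures on the pairs $(\bm x_{p(k)},\lambda_k)$. By continuity of the data, the limit is concentrated on $\{(\bm x,\lambda):\mu_1(\bm x)\le\lambda\le\mu_d(\bm x)\}$. Substitute $\theta=(\lambda-\mu_1)/(\mu_d-\mu_1)$, with $\theta=0$ where $\mu_1=\mu_d$, to obtain $\Gamma$.
\end{proof}

In particular, let $\Gamma$ be concentrated on $\theta=0$. Then the means of $\lambda_k$ and of $\lambda_{(k)}^{\rm L}$ have the same limit, so by~\eqref{LPZ},
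\begin{equation*}
\frac1N\sum_{k=1}^N\big|\lambda_k-\lambda_{(k)}^{\rm L}\big|\to0 .
\end{equation*}
The choice $\theta=1$ does the same for the upper bounds. Each side of~\eqref{LPZ} is thus asymptotically attained in the mean, for all continuous data and every limit distribution of nodes.

\subsection{Optimal bounds on shape-regular meshes}

In this subsection the data are constant, $\tA=\bm I$ and $\mu_1<\mu_d$. Any constant $\tA$ is reduced to $\bm I$ by the substitution $\bm x\mapsto\tA^{-1/2}\bm x$, and aspect ratios are then measured in the new variables. We treat only the lower bounds. Positivity of $\bA$ is not used, so replacing $\bA$ by $-\bA$ gives the corresponding statements for $\mu_d-\lambda_{N+1-k}$.

Put
\begin{gather*}
\bm S=\bA-\mu_1\bm I,\qquad s_1=\mu_d-\mu_1,\qquad s_2=\mu_{d-1}-\mu_1,\\
\Psi(z)=\max\{s_1z^2,\ \sqrt{s_1s_2}\,z\}.
\end{gather*}
Thus $s_2=0$ if $d=2$. For $\tau>0$ define the cone
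\begin{equation*}
\mathcal K(\tau)=\{\bm\xi\in\R^d:\ \bm\xi\cdot\bm S\bm\xi\le\tau|\bm\xi|^2\}.
\end{equation*}
Let $\omega_T(\tau)$ be the probability that $\bm F_T^{-T}\bm\eta\in\mathcal K(\tau)$, where $\bm\eta$ is uniformly distributed on the unit sphere. This is the normalized solid angle of the cone in the reference coordinates of $T$.

Finally, let $\gamma=3\sqrt3\,(d-1)/\pi$. For $d=2,3$, this is the ratio of the volume of a regular simplex to that of its inscribed ball. The next lemma is a Fourier trace argument in the spirit of Li and Yau~\cite{LY}.

\begin{lem}\label{count}
For every mesh and every $k=1,\dots,N$ we have $\lambda_k>\mu_1$ and
\begin{equation*}
k\le4\gamma\sum_{T\in\T}\omega_T\big(4\gamma(\lambda_k-\mu_1)\big).
\end{equation*}
\end{lem}

\begin{proof}
Extend FE functions by zero to $\R^d$. Norms and inner products below are those of $L^2$, and the Fourier transform is unitary. Let $\tau=\lambda_k-\mu_1$, and let $W$ be spanned by the first $k$ eigenfunctions. For $u\in W$,
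\begin{equation}\label{small}
\int\bm\xi\cdot\bm S\bm\xi\,|\widehat u|^2\dd\bm\xi=\int\nabla u\cdot\bm S\nabla u\dd\bm x\le\tau\|\nabla u\|^2 .
\end{equation}
A nonzero compactly supported function cannot be constant in any direction, so $\tau>0$.

Let $\mathcal K=\mathcal K(4\gamma\tau)$, and let $\Pi$ be the orthogonal projection on vector fields with Fourier symbol $1_{\mathcal K}(\bm\xi)\,\bm\xi\bm\xi^T/|\bm\xi|^2$. By~\eqref{small},
\begin{equation}\label{tail}
\|(I-\Pi)\nabla u\|^2=\int_{\R^d\setminus\mathcal K}|\bm\xi|^2|\widehat u|^2\dd\bm\xi\le\frac1{4\gamma}\|\nabla u\|^2 .
\end{equation}
Let $B_T\subset T$ be the image of the ball inscribed in the reference simplex, and let $\chi$ be the indicator of $\bigcup_TB_T$. Since $\nabla u$ is constant on each element, $\|\nabla u\|=\sqrt\gamma\,\|\chi\nabla u\|$. With~\eqref{tail} this gives
\begin{align*}
\|\chi\nabla u\|^2&=\langle\nabla u,\Pi\chi\nabla u\rangle+\langle(I-\Pi)\nabla u,\chi\nabla u\rangle\\
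&\le\sqrt\gamma\,\|\chi\nabla u\|\,\|\Pi\chi\nabla u\|+\tfrac12\|\chi\nabla u\|^2 .
\end{align*}
Hence $\|\Pi\bm w\|^2\ge\|\bm w\|^2/(4\gamma)$ on the $k$-dimensional space $\{\chi\nabla u:u\in W\}$.

This space lies in the span of the orthonormal fields $|B_T|^{-1/2}1_{B_T}\bm e_i$, where $T\in\T$ and $\bm e_1,\dots,\bm e_d$ are the coordinate vectors. The compression of $\Pi$ to that span is positive semidefinite. Its trace therefore satisfies
\begin{equation*}
\frac k{4\gamma}\le\sum_{T}\sum_{i=1}^d\frac{\|\Pi(1_{B_T}\bm e_i)\|^2}{|B_T|}
=\sum_T\frac1{|B_T|}\int_{\mathcal K}\big|\widehat{1_{B_T}}\big|^2\dd\bm\xi .
\end{equation*}
The probability density $|\widehat{1_{B_T}}|^2/|B_T|$ depends only on $|\bm F_T^T\bm\xi|$. Since $\mathcal K$ is a cone, the term belonging to $T$ equals $\omega_T(4\gamma\tau)$.
\end{proof}

\begin{The}\label{thmC}
Let $\bA$ be constant with $\mu_1<\mu_d$, and let $\tA=\bm I$. On every mesh with $N_e$ elements and $\rho(\T)\le\rho$,
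\begin{equation}\label{better}
\lambda_k\ge\mu_1+\frac1{4\gamma\rho^2}\,\Psi\Big(\frac k{4\gamma N_e}\Big),\qquad k=1,\dots,N.
\end{equation}
\end{The}

\begin{proof}
Put $\tau=4\gamma(\lambda_k-\mu_1)$. By Lemma~\ref{count}, some element has $\omega_T(\tau)\ge k/(4\gamma N_e)$. It remains to show that $\Psi(\omega_T(\tau))\le\rho^2\tau$.

Let $\bm G=\bm F_T^{-T}/\|\bm F_T^{-1}\|$. Its singular values lie in $[1/\rho,1]$. By the Courant--Fischer theorem, the two largest eigenvalues of $\bm G^T\bm S\bm G$ are at least $s_1/\rho^2$ and $s_2/\rho^2$. In an orthonormal eigenbasis of this matrix, the event $\bm G\bm\eta\in\mathcal K(\tau)$ implies
\begin{equation*}
s_1\eta_1^2\le\rho^2\tau,\qquad s_2\eta_2^2\le\rho^2\tau .
\end{equation*}
For $a\le1$, the probability of $|\eta_i|\le a$ is $\frac2\pi\arcsin a$ if $d=2$ and $a$ if $d=3$. It is thus at most $a$ for all $a\ge0$, and so $s_1\omega_T(\tau)^2\le\rho^2\tau$.

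If $d=3$, the conditional probability of $|\eta_2|\le b$ given $\eta_1$ is non-decreasing in $|\eta_1|$. The joint event $|\eta_1|\le a$, $|\eta_2|\le b$ therefore has probability at most $ab$. This gives $\sqrt{s_1s_2}\,\omega_T(\tau)\le\rho^2\tau$.
\end{proof}

No quasi-uniformity is assumed in Theorem~\ref{thmC}. The bound can also be inserted into the sorting procedure of~\cite{LPZ}.

\begin{cor}\label{corC}
Let $\Omega$ be divided into phases, each a union of elements with constant $\bA$ and $\tA$. Consider a phase with $\mu_1<\mu_d$ that contains exactly $m$ of the patches $\mathcal P_j$. Replace their $m$ numbers $\lambda_j^{\rm L}=\mu_1$ by the right-hand sides of~\eqref{better} for $k=1,\dots,m$, computed from the data and elements of this phase. After this is done in all such phases, the $k$th smallest entry of the resulting list is a lower bound on $\lambda_k$.
\end{cor}

\begin{proof}
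Fix $t$, and suppose that $n$ entries are less than $t$. We find a subspace of codimension at most $n$ on which $(u,u)_A\ge t(u,u)_{\widetilde A}$; the Courant--Fischer theorem then gives the claim.

Call a phase low if $\mu_1<t$ on it. Discard every $\varphi_j$ whose patch contains elements of several phases, one of them low. Its entry is less than $t$. The proof of Theorem~\ref{thmC} applies to the span of the hat functions supported in one low phase. In that span, discard the local eigenfunctions with eigenvalue less than $t$. Their number is at most the number of entries of this phase below $t$.

On the remaining subspace, the integral of $\nabla u\cdot(\bA-t\tA)\nabla u$ over each low phase is non-negative. On the other phases the integrand is non-negative.
\end{proof}

To prove that~\eqref{better} is sharp, we need a thin layer of a uniform grid surrounded by few elements. By a \emph{Kuhn triangulation} of a cube we mean its partition into the $d!$ simplices spanned by the shortest edge paths between two opposite corners. The construction below is a balanced quadtree or octree, as in~\cite{BEG}.

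\begin{lem}\label{slab}
There is a triangulation $\mathcal B$ of the boundary of $Q=[-1,1]^d$ with the following property. For all positive integers $n_1,\dots,n_d$ there are $h>0$ and a triangulation of $Q$ that induces $\mathcal B$, has at most $Cn_1\cdots n_d$ elements, has aspect ratio at most $C$, and is a Kuhn triangulation on each cell of the grid $h\mathbb Z^d$ in the box $R=\prod_i[0,(n_i+1)h]\subset(-1,1)^d$.
\end{lem}

\begin{proof}
Let $h$ be the largest power of $\frac12$ for which $R\subset[0,\frac18]^d$. Start with the partition of $Q$ into cubes of side $\frac14$. Keep splitting into $2^d$ equal parts every cube of side $\ell>2h$ whose distance from $R$ in the maximum norm is less than $\ell$.

The cubes meeting $\partial Q$ are never split, and those meeting $R$ end with side $2h$. The sides of touching cubes differ by a factor at most $2$. Otherwise a final cube of side $\ell$ would touch a split cube of side at most $\ell/2$, and its distance from $R$ would be less than $\ell$.

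At most $C\prod_i(2^{-j}n_i+1)$ cubes of side $2^jh$ are split, and there are at most $C\log(2\max_in_i)$ levels. Summing over the levels gives at most $Cn_1\cdots n_d$ cubes.

Consider the faces of the cubes, of all positive dimensions including $d$, that contain no smaller face of the same dimension. In order of increasing dimension, join the centre of each to its already triangulated boundary. The result is conforming. Because neighbouring cubes have comparable sides, it has boundedly many simplices per cube, of finitely many shapes. Its restriction to $\partial Q$ does not depend on the $n_i$. On a cube of side $2h$ it is the barycentric subdivision, which is a Kuhn triangulation on each subcube of side $h$.
\end{proof}

\begin{The}\label{thmD}
There is a constant $C$, depending only on $d$, with the following property. Let $\bA$ be constant with $\mu_1<\mu_d$, let $\tA=\bm I$, and let $\T_0$ be a mesh of $\Omega$ with $M_0$ elements. If
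\begin{equation*}
k\ge1,\qquad\rho\ge C\rho(\T_0),\qquad M\ge2M_0+C(k+\log\rho),
\end{equation*}
then some refinement $\T$ of $\T_0$ has $N_e\le M$, $\rho(\T)\le\rho$, $N\ge k$, and
\begin{equation*}
\lambda_k\le\mu_1+\frac C{\rho^2}\,\Psi\Big(\frac kM\Big).
\end{equation*}
\end{The}

\begin{proof}
Rotate the coordinates so that $\bm S={\rm diag}\,(s_1,0)$ or $\bm S={\rm diag}\,(s_1,s_2,0)$. Let $C_1\ge2$ bound the constants in Lemma~\ref{slab} and in Lemma~\ref{embed} for $Q$ and $\mathcal B$. Put
\begin{equation*}
\kappa=\rho/C_1,\qquad n=\lfloor M/(4C_1)\rfloor,\qquad z=k/n.
\end{equation*}
If $C\ge4C_1$, then $\kappa\ge\rho(\T_0)$, $z\le1$ and $z\le8C_1k/M$.

For $d=2$ let $n_1=n$ and $n_2=1$. For $d=3$ let
\begin{equation*}
n_2=\max\big\{1,\lfloor(s_2/s_1)^{1/4}z^{-1/2}\rfloor\big\},\qquad n_1=\lfloor n/n_2\rfloor,\qquad n_3=1 .
\end{equation*}
In both cases $n_d=1$ and $n_1\cdots n_d\le n$. Also $n_1\ge k$, because $n_2\le1/z$. These choices give
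\begin{equation}\label{choice}
\frac{s_1k^2}{(n_1+1)^2}\le s_1z^2n_2^2\le\Psi(z),\qquad
\frac{s_2}{(n_2+1)^2}\le\Psi(z).
\end{equation}

Apply Lemma~\ref{embed} to one element of $\T_0$, with $\bm F={\rm diag}\,(\kappa,\dots,\kappa,1)$. Fill $\Phi(Q)$ with the image of the triangulation from Lemma~\ref{slab}. The resulting mesh has aspect ratio at most $C_1\kappa=\rho$. It has at most $M_0+C_1\log(2\kappa)+C_1n\le M$ elements.

In the variables $\bm y$, consider the $k$ FE functions supported in $R$ whose values at the grid points $h\bm j\in R$ are
\begin{equation*}
\sin\frac{\pi mj_1}{n_1+1}\,\prod_{i=2}^d\sin\frac{\pi j_i}{n_i+1},\qquad m=1,\dots,k.
\end{equation*}
They are linearly independent. For $u\ne0$ in their span, let $E_0$ be the sum of its squared nodal values. Let $E_i$ be the sum of its squared differences along the grid edges in direction $i$. The eigenvalues of the one-dimensional second difference give
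\begin{equation*}
E_1\le\frac{\pi^2k^2}{(n_1+1)^2}E_0,\qquad
E_2\le\frac{\pi^2}{(n_2+1)^2}E_0,\qquad E_d=2E_0 .
\end{equation*}

Each Kuhn simplex has one grid edge in each direction, and $\partial u/\partial y_i$ is the difference quotient along that edge. Each grid edge belongs to at least one and at most $C$ simplices. Hence $\int(\partial u/\partial y_i)^2\dd\bm y$ equals $h^{d-2}E_i$ up to factors depending only on $d$. Returning to the variables $\bm x$ and using~\eqref{choice}, we obtain
\begin{equation*}
\frac{\int\nabla u\cdot\bm S\nabla u\dd\bm x}{\int|\nabla u|^2\dd\bm x}
\le\frac C{\kappa^2}\,\frac{s_1E_1+s_2E_2}{E_d}
\le\frac C{\kappa^2}\Psi(z)\le\frac C{\rho^2}\Psi\Big(\frac kM\Big).
\end{equation*}
The Courant--Fischer theorem completes the proof.
\end{proof}

\begin{ex}
For the data~\eqref{model} we have $\Psi(z)=z^2$ and $(4\gamma)^3<300$. On every mesh of aspect ratio at most $\rho$, the bounds $1\le\lambda_k\le2$ improve to
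\begin{equation*}
1+\frac1{300}\Big(\frac k{\rho N_e}\Big)^2\le\lambda_k\le2-\frac1{300}\Big(\frac{N+1-k}{\rho N_e}\Big)^2 .
\end{equation*}
The numerical constant has not been optimized. In the range of Theorem~\ref{thmD}, the dependence on the index, the aspect ratio and the number of elements cannot be improved.
\end{ex}

\subsection{General remarks}

Our results are consistent with the theorem of~\cite{GNS22} that matrix eigenvalues approximate every point of the operator spectrum. In Corollary~\ref{corB}, that approximation may be carried by a vanishing fraction of the eigenvalues. The question of how the matrix eigenvalues are distributed in the spectral interval was raised in~\cite{GNS20}. For linear elements and continuous data, Corollary~\ref{corB} lists all possible limits.

Theorem~\ref{thmC} needs more than constancy of $\mu_1,\dots,\mu_d$. On any mesh, choose nodes whose patches have disjoint interiors. Let $\tA=\bm I$, and on each chosen patch let
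\begin{equation*}
\bA=2\bm I-\nabla\varphi_j\nabla\varphi_j^T/|\nabla\varphi_j|^2 .
\end{equation*}
Elsewhere take any symmetric tensor with the same eigenvalues. Then $\bA\nabla\varphi_j=\nabla\varphi_j$, so each chosen $\varphi_j$ is an eigenfunction with eigenvalue $\mu_1=1$. When the principal directions may change from element to element, the lower bound in~\eqref{LPZ} can thus be attained on every mesh.

The meshes of Theorem~\ref{thmB} become more strongly graded as the multiplicities grow. For constant data, however, one may apply the theorem with a fixed $n_i=n$ in every element of a shape-regular quasi-uniform family. The refined family is again quasi-uniform, with a constant depending on $n$ and $\kappa$. The prescribed eigenvalues then form a fraction at least $1-C\log(2\kappa)/n$ of the spectrum.

All our exact constructions rely on piecewise constant gradients. We make no claim about bilinear or higher order elements, or about the elasticity bounds of~\cite{LPZ}.

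\section{Conclusion}

For the Dirichlet diffusion problem with linear elements, the gap between the bounds of~\cite{LPZ} reflects real freedom in the spectrum. In the model problem~\eqref{model} on a square, every list strictly between the bounds is a spectrum. For continuous data, every limit distribution allowed by the local intervals occurs.

For constant data, a bound $\rho$ on the aspect ratio moves the $k$th lower bound up by an amount of order $\rho^{-2}\Psi(k/N_e)$, and this order is optimal in the range of Theorem~\ref{thmD}. Once $\rho$ is large, shape regularity permits every limit distribution that stays a relative distance $C\rho^{-2}$ from the endpoints. Substantially narrower enclosures must therefore use more information about the mesh than its size and shape regularity.

\end{document}
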